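# Tail Averaging: A Short Proof of the Penalty Limit for Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft Schrödinger bridge pays a penalty for missing its terminal marginals, whereas a hard bridge must match them. The penalty-limit theorem of HyRef-SB states that soft minimizers exist and that approximate minimizers approach the unique hard bridge as the penalty grows. We prove this theorem in full from one midpoint inequality for the entropy. Minimizing the path cost over averages of the tails of a sequence yields a Cauchy sequence of densities, whose limit supplies compactness and lower semicontinuity at once. The same inequality gives uniqueness. The proof needs no tightness or uniform-integrability estimate, no variational formula for entropy, and neither Prokhorov's theorem nor the Dunford–Pettis theorem. It covers nonconvex penalties and merely measurable state costs, and it also gives convergence in total variation.

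## 1 Introduction

Learning stochastic paths between observed distributions often requires replacing an endpoint constraint by a penalty. A penalty limit justifies this step by showing that large weights recover the constrained path law. HyRef-SB (Anonymous, 2027) establishes such a limit for conditional bridges on a hyperbolic–Euclidean product in its Theorem 5.4. We take this as that paper's main theorem, since the other theorem in its main text is the classical Girsanov identity.

The difficulty lies in one fact: a sequence of laws with bounded path cost has a weakly convergent subsequence, and the cost does not jump up in the limit. The original proof obtains the subsequence from tightness of the reference, a data-processing estimate, and Prokhorov's theorem. It then controls the entropy by the Donsker–Varadhan formula and the state cost by the Portmanteau theorem. Strict convexity enters only at the end, for uniqueness.

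We put convexity first. In quantitative form, it forces suitably chosen averages of the sequence to converge in $L^1$. This constructs the limit law, and Fatou's lemma bounds its entire cost. The property already needed for uniqueness thus replaces the separate compactness and semicontinuity arguments.

This note makes three contributions. First, it proves compactness and lower semicontinuity together, using the midpoint inequality, a diagonal subsequence, completeness of $L^1$, and Fatou's lemma. Second, it deduces every assertion of the penalty-limit theorem without using any lemma of HyRef-SB. Third, it obtains total-variation convergence from one further application of the same tools.

## 2 Related Work

**Soft bridges.** Garg et al. (2024) solve the bridge problem with a Kullback–Leibler (KL) terminal penalty. Ma et al. (2025) obtain convergence rates for other penalties under growth and density conditions, and Bayraktar et al. (2026) treat convex penalties in kinetic mean-field planning. HyRef-SB allows any nonnegative, weakly lower semicontinuous penalty with the correct zero set. We keep that generality. We also keep the standard outer argument used there, which compares approximate minimizers with a feasible law and identifies their limit points.

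**Entropy compactness.** Compactness of entropy sublevel sets is classical and has three familiar proofs. The first uses the variational formula and Prokhorov's theorem (Dupuis & Ellis, 1997, Lemma 1.4.3). The second uses uniform integrability and the Dunford–Pettis theorem (see van Enter et al., 1993, Appendix A.4; Nutz, 2022). The third uses the finite-partition formula for entropy and Tychonoff's theorem (Groeneboom et al., 1979; Csiszár, 2006). We construct the limit density directly instead.

**Midpoints and convex combinations.** The closest earlier argument is that of Csiszár (1975). He combines a parallelogram identity, Pinsker's inequality, and Fatou's lemma to minimize entropy over a variation-closed convex set. Our midpoint inequality is his estimate. Optimizing over convex hulls of tails is a device from Komlós-type lemmas (Delbaen & Schachermayer, 1994, Lemma A1.1). Beiglböck et al. (2012) apply it to a Hilbert norm and reach $L^1$ by truncation and uniform integrability. The passage from weak convergence and convergence of entropies to norm convergence is the Kadec property of Borwein & Lewis (1991; 1994). None of these ideas is ours. Our step is to run Csiszár's argument on the tail hulls with the path cost itself, so that it yields the compactness needed for a nonconvex penalty.

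## 3 Preliminaries

Let $\mathcal M$ be the state manifold and $\Omega=\{1,\dots,K\}\times C([0,1],\mathcal M)$ the space of labeled paths. With the uniform topology, $\Omega$ is a separable metric space. A *law* is a Borel probability measure on $\Omega$. Fix a reference law $\bar R$, weights $\beta>0$ and $\lambda_V\ge0$, and a Borel state cost $I_V:\Omega\to[0,\infty]$. The path cost is
$$F(P)=\beta\,\mathrm{KL}(P\|\bar R)+\lambda_V\mathbb E_PI_V .$$
Put $W=\lambda_VI_V$ and $\phi(s)=s\log s-s+1\ge0$, with $0\log0=0$ and $0\cdot\infty=0$. Lowercase letters denote densities with respect to $\bar R$. Then
$$F(P)=\int\big[\beta\phi(p)+Wp\big]\,d\bar R\quad\text{if }P\ll\bar R,\tag{1}$$
and $F(P)=\infty$ otherwise. The integrand is a nonnegative, lower semicontinuous function of $p\in[0,\infty)$, even where $W=\infty$. The total-variation distance between two laws with densities is $d(P,Q)=\frac12\int|p-q|\,d\bar R$.

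Fix label masses $\pi_k>0$, initial laws $\nu_0^k$, targets $\mu_1^k$, and a continuous decoder $D$ on $\mathcal M$. The admissible and hard-feasible sets are
$$\mathcal P_0=\{P:(k,\omega_0)\text{ has law }\pi_k\nu_0^k(dz)\},\qquad
\mathcal H=\{P\in\mathcal P_0:(k,D(\omega_1))\text{ has law }\pi_k\mu_1^k(dx)\}.$$
The set $\mathcal H$ is convex because its constraints are linear in $P$. The set $\mathcal P_0$ is weakly closed because $(k,\omega)\mapsto(k,\omega_0)$ is continuous.

Weak convergence $P_n\Rightarrow P$ means convergence of the integrals of all bounded continuous functions. It holds whenever
$$P(G)\le\liminf_nP_n(G)\quad\text{for every open }G.\tag{2}$$
Indeed, for continuous $0\le f\le1$, Fatou's lemma gives $\int f\,dP=\int_0^1P(f>s)\,ds\le\liminf_n\int f\,dP_n$, and the same bound applies to $1-f$.

## 4 Tail Averaging: Midpoints and Limit Laws

### 4.1 Midpoint gain

Replacing two laws of finite cost by their midpoint saves an amount that controls their distance (Lemma A.1):
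$$\beta\,d(P,Q)^2\le F(P)+F(Q)-2F\Big(\frac{P+Q}2\Big).\tag{3}$$
Two near-minimizers of $F$ on a convex set must therefore be close. This observation does not apply directly to the soft problem, because a nonconvex penalty can be large at the midpoint.

### 4.2 Averaging the tails

We set the penalty aside and minimize $F$ alone over the decreasing convex sets
$$C_n=\operatorname{conv}\{P_n,P_{n+1},\dots\},\tag{4}$$
where $\operatorname{conv}$ denotes finite convex combinations. By (3), near-minimizers $Q_n\in C_n$ form a Cauchy sequence. If $P_n(U)$ converges for a set $U$, then $Q_n(U)$ has the same limit. After a diagonal extraction, the limit of the averages is therefore the weak limit of the $P_n$ themselves (Lemma A.2). The penalty is never evaluated at an average $Q_n$, so its convexity is not needed.

## 5 Theoretical Analysis: Existence, Uniqueness, and Convergence

For a penalty $\mathcal D$ and $\eta>0$, write $J_\eta=F+\eta\mathcal D$ and $F_*=\inf_{\mathcal H}F$. Appendix A contains the complete proofs.

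**Theorem 5.1 (Penalty limit).** *Let $\mathcal D:\mathcal P_0\to[0,\infty]$ be weakly lower semicontinuous with zero set $\mathcal H$, and suppose that $F(P^\dagger)<\infty$ for some $P^\dagger\in\mathcal H$.*

1. *For each $\eta>0$, the functional $J_\eta$ has a minimizer in $\mathcal P_0$.*
2. *The functional $F$ has exactly one minimizer $P_*$ in $\mathcal H$.*
3. *Let $0<\eta_n\to\infty$ and $0\le\epsilon_n\to0$, and let $P_n\in\mathcal P_0$ satisfy $J_{\eta_n}(P_n)\le\inf_{\mathcal P_0}J_{\eta_n}+\epsilon_n$. Then*
$$\mathcal D(P_n)\le\frac{F(P^\dagger)+\epsilon_n}{\eta_n},\tag{5}$$
*the set $\{P_n\}$ is weakly relatively compact, and $P_n\Rightarrow P_*$.*

This contains Theorem 5.4 of HyRef-SB, which additionally assumes that $I_V$ is lower semicontinuous.

**Corollary 5.2 (Convergence in value and total variation).** *In part 3 of Theorem 5.1, both $F(P_n)$ and $J_{\eta_n}(P_n)$ tend to $F_*$, and $d(P_n,P_*)\to0$.*

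The convergence of values also appears in Appendix C.8 of HyRef-SB. The last assertion strengthens the weak convergence proved there.

## 6 Discussion

Once entropy compactness and semicontinuity are quoted, the rest of the theorem is routine. Proofs should therefore be compared with those facts included, as in Table 1.

Table 1. Ingredients of a complete proof along each route.

| Route | Existence of a limit law | Cost of the limit | Uniqueness |
|---|---|---|---|
| Tightness (HyRef-SB) | Tightness of $\bar R$, data processing, Prokhorov | Donsker–Varadhan formula, Portmanteau for $I_V$ | Strict convexity |
| Weak $L^1$ | Uniform integrability, Dunford–Pettis | Mazur's lemma, Fatou | Strict convexity |
| Partitions | Tychonoff, recovery of countable additivity | Partition formula, approximation of $I_V$ | Strict convexity |
| Tail averaging | Inequality (3), diagonal subsequence, completeness of $L^1$ | Fatou | Inequality (3) |

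Each of the first three routes uses a general compactness theorem and a second substantial result for semicontinuity. Tail averaging replaces both with the single elementary Lemma A.2. It uses no geometry beyond separability of $\Omega$. Like the original theorem, it gives a rate for the penalty but not for the convergence of the path laws.

## 7 Conclusion

The penalty limit follows from the gain in path cost at a midpoint. Applied to averages of tails, this gain constructs the limit law. Applied to two hard minimizers, it shows that they coincide. Applied to an approximate soft minimizer and the hard bridge, it gives convergence in total variation.

## Appendix

## A Path-Space Proofs

We prove the midpoint inequality, use it to construct limit laws, and then deduce the results of Section 5.

### A.1 The midpoint inequality

**Lemma A.1 (Midpoint gain).** *Inequality (3) holds whenever $F(P)$ and $F(Q)$ are finite.*

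*Proof.* Let $M=(P+Q)/2$, with density $m$. Write $p=(1+t)m$ and $q=(1-t)m$, where $|t|\le1$ and $t=0$ on $\{m=0\}$. The function
$$h(t)=(1+t)\log(1+t)+(1-t)\log(1-t)$$
satisfies $h(0)=h'(0)=0$ and $h''(t)=2/(1-t^2)\ge2$, so $h(t)\ge t^2$ on $[-1,1]$. Hence
$$\phi(p)+\phi(q)=2\phi(m)+m\,h(t)\ge2\phi(m)+mt^2 .$$
Multiply by $\beta$, add $Wp+Wq=2Wm$, and integrate. This gives $F(P)+F(Q)\ge2F(M)+\beta\int t^2\,dM$. By Cauchy–Schwarz, $\int t^2\,dM\ge\big(\int|t|\,dM\big)^2=d(P,Q)^2$. □

### A.2 Limit laws from tail averages

The next lemma gives compactness and lower semicontinuity together. Its last step is the usual countable-base test for weak convergence (Billingsley, 1999, Section 2), written out in full.

**Lemma A.2 (Selection without increase of cost).** *If laws $P_n$ satisfy $\limsup_nF(P_n)\le c<\infty$, then a subsequence converges weakly to a law $P$ with $F(P)\le c$.*

*Proof.* Let $\mathcal U$ be the family of finite unions of sets from a countable base of $\Omega$. Since $\mathcal U$ is countable, we may pass to a diagonal subsequence along which $P_n(U)$ converges for every $U\in\mathcal U$.

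Define $C_n$ by (4) for this subsequence, and put $c_n=\inf_{C_n}F$. The sets $C_n$ decrease and $0\le c_n\le F(P_j)$ for all $j\ge n$, so $c_n\uparrow c_\infty\le c$. Choose $Q_n\in C_n$ with $F(Q_n)\le c_n+1/n$. For $j\ge n$, the midpoint of $Q_n$ and $Q_j$ lies in $C_n$, so (3) gives
$$\beta\,d(Q_n,Q_j)^2\le F(Q_n)+F(Q_j)-2c_n\le c_\infty-c_n+\frac2n\longrightarrow0 .$$
The densities $q_n$ therefore converge in $L^1(\bar R)$ to the density $p$ of a law $P$. Fatou's lemma in (1), along an almost everywhere convergent subsequence of $(q_n)$, gives $F(P)\le c_\infty\le c$.

For $U\in\mathcal U$, the number $Q_n(U)$ is a convex combination of the numbers $P_j(U)$ with $j\ge n$. Thus $P(U)=\lim_nQ_n(U)=\lim_nP_n(U)$. Every open set $G$ is the union of an increasing sequence in $\mathcal U$, so
$$P(G)=\sup_{U\in\mathcal U,\ U\subseteq G}\ \lim_nP_n(U)\le\liminf_nP_n(G).$$
By (2), $P_n\Rightarrow P$. □

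### A.3 Theorem 5.1: Existence and the penalty limit

*Proof of Theorem 5.1.* Fix $\eta>0$ and let $a=\inf_{\mathcal P_0}J_\eta\le F(P^\dagger)$. Since $0\le F\le J_\eta$, there is a minimizing sequence along which $F$ converges to a finite value $c$, and then $\eta\mathcal D$ converges to $a-c$. Lemma A.2 gives a subsequential weak limit $P$ with $F(P)\le c$. Closedness gives $P\in\mathcal P_0$, and lower semicontinuity gives $\eta\mathcal D(P)\le a-c$. Hence $J_\eta(P)\le a$, which proves part 1.

Now take any sequence as in part 3. Such sequences exist by part 1. Since $J_{\eta_n}=F$ on $\mathcal H$,
$$F(P_n)+\eta_n\mathcal D(P_n)\le F_*+\epsilon_n\le F(P^\dagger)+\epsilon_n .\tag{6}$$
This proves (5), and it shows that $\mathcal D(P_n)\to0$ and $\limsup_nF(P_n)\le F_*$. By Lemma A.2, every subsequence has a further subsequence converging weakly to some $P\in\mathcal P_0$ with $F(P)\le F_*$. Lower semicontinuity gives $\mathcal D(P)=0$, so $P$ minimizes $F$ in $\mathcal H$.

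If $P$ and $Q$ are two such minimizers, their midpoint lies in $\mathcal H$, and (3) gives $\beta\,d(P,Q)^2\le2F_*-2F_*=0$. This proves part 2. Every subsequence of $(P_n)$ now has a further subsequence converging to the same law $P_*$, so $P_n\Rightarrow P_*$. A convergent sequence together with its limit is compact, which completes part 3. □

### A.4 Corollary 5.2: Values and total variation

*Proof of Corollary 5.2.* Weak limits are unique, so Lemma A.2 applied to subsequences shows that $\liminf_nF(S_n)\ge F_*$ whenever $S_n\Rightarrow P_*$. Taking $S_n=P_n$ and using (6) proves the convergence of both values. Taking $S_n=(P_n+P_*)/2$ and using (3) gives
$$\beta\limsup_n d(P_n,P_*)^2\le F_*+F_*-2\liminf_nF(S_n)\le0 .\qquad\square$$
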